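\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\E{{\rm E}}\def\Var{{\rm Var}}\def\dd{{\rm d}}\def\N{{\rm N}}
\def\Tr{{\rm Tr}}\def\tr{{\rm t}}\def\mse{{\rm mse}}\def\eps{\varepsilon}
\def\hatt{\widehat}\def\gl{\underline g}\def\gu{\overline g}
\def\cG{\mathcal G}\def\cM{\mathcal M}\def\cP{\mathcal P}\def\cC{\mathcal C}

\title[Trend or dependence]{Trend or dependence: the exact price of
nonparametric detrending for stationary time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A series is observed as a trend plus stationary Gaussian noise, and
neither part has a parametric form. We find the asymptotic minimax mean
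squared error, with its exact constant, for covariances and other linear
focus parameters of the noise spectrum. It is the usual nonparametric
variance plus an irreducible squared bias. If the trend has smoothness
$\alpha$ and the spectrum has smoothness $s$ at the origin, this bias has
order $n^{-\rho}$, with $1/\rho=1/(2\alpha)+1/(1+s)$. Detrending is free
exactly when $\rho>1/2$, and a filtered cosine periodogram attains the
bound in every regime. We also determine which rates can be attained
simultaneously over a list of models. When $\rho<1/2$, no criterion
choosing between a parametric trend with nonparametric dependence and a
nonparametric trend with parametric dependence can be root-$n$ consistent
over both. The minimax rate for the long-run variance is obtained as well.
\end{abstract}

\maketitle

\section{Introduction and summary}

The focused information criterion (FIC) of Claeskens and Hjort (2003)
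ranks models by the mean squared error with which they estimate a chosen
parameter. Hermansen, Hjort and Jullum (2015), henceforth HHJ, developed a
version for stationary Gaussian series in which parametric models compete
with the periodogram. For a spectral density $g$ and a focus parameter
$$\mu(g)=\int_{-\pi}^{\pi}h(\omega)g(\omega)\,\dd\omega,$$
their nonparametric candidate has first-order mean squared error
\begin{equation}\label{eq:old}
0^2+v(g)/n,\qquad v(g)=4\pi\int_{-\pi}^{\pi}h(\omega)^2g(\omega)^2\,\dd\omega .
\end{equation}
The zero in this formula is what makes the criterion work. It allows the
bias of every other candidate to be estimated by comparison.

Most observed series also have a trend, so that
\begin{equation}\label{eq:model}
Y_t=m_t+\eps_t,\qquad t=1,\ldots,n,
\end{equation}
where $\{\eps_t\}$ is zero-mean, stationary and Gaussian with spectral
density $g$. HHJ show that (\ref{eq:old}) survives the removal of a
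correctly specified parametric trend. In their Section 7.4 they describe
the case with both parts nonparametric as hard, and suggest two
programmes in which one of the parts is kept parametric. This leaves two
questions. What replaces (\ref{eq:old}) when neither part is parametric?
And can the data tell us which part to trust?

The present paper answers both. Suppose that the trend has Sobolev
smoothness $\alpha$ and that $g$ has smoothness $s$ at frequency zero;
the classes are defined in Section 2.1. We prove that the asymptotically
best possible replacement for (\ref{eq:old}) is
\begin{equation}\label{eq:new}
B_n^2+v(g)/n,\qquad B_n\asymp n^{-\rho},\qquad
\frac1\rho=\frac1{2\alpha}+\frac1{1+s},
\end{equation}
and we identify the constant in $B_n$. Thus (\ref{eq:old}) remains
attainable if and only if
$$(4\alpha-1)(2s+1)>1 .$$
The smoothness required of the trend falls from $1/2$ to $1/4$ as the
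spectrum becomes smoother. We also allow the size of the trend to grow
with $n$, and then the bias can dominate for smooth trends too.

The answer to the second question is negative in a strong sense. The
union of the two models `no trend, nonparametric spectrum' and
`nonparametric trend, white noise' already has the minimax rate of the
fully nonparametric model. More generally, we give a necessary and
sufficient condition for a list of rates to be attainable by one
estimator over a list of smoothness classes.

Earlier work on dependence in the presence of a trend mostly gives
sufficient conditions. Qiu, Shao and Yang (2013) justify the use of
residuals for autoregressive errors. Differences are used by Hall and
Van Keilegom (2003) for autoregressions, by Tecuapetla-G\'omez and Munk
(2017) for $m$-dependent errors, and by Chan (2022) for the long-run
variance. Discarding low frequencies is an old device; see K\"unsch
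(1986) and McCloskey and Hill (2017). The closest lower bound is that of
Wang, Brown, Cai and Levine (2008) for variance estimation with
independent errors. They obtain the rate $n^{-2\alpha}$ and the threshold
$\alpha=1/4$, which correspond to $s=\infty$ in (\ref{eq:new}). The idea
of a random mean that imitates noise is taken from them, and we implement
it with a Gaussian prior of the type used by Pinsker (1980). The use of
an extremal problem to match upper and lower bounds follows Sacks and
Ylvisaker (1978) and Donoho (1994). Our selection rule is of the kind
introduced by Lepski (1990), and the obstruction to selection is a
between-class modulus in the sense of Cai and Low (2005). To our
knowledge the rate, the threshold and the constant in (\ref{eq:new}) are
new, as is the characterisation of attainable rates.

Section 2 sets up the model and proves four lemmas. Section 3 contains
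the exact risk theorem, Section 4 treats model selection, and Section 5
treats the long-run variance. In Section 6 we make the optimal filter
explicit and compare it with the use of residuals. Section 7 has some
concluding remarks.

\section{Estimation and approximations}

\subsection{The model classes}

Fix $0<\gl<\gu<\infty$. For $s>0$, let $\cP_s$ be the even polynomials of
degree strictly less than $s$. The class $\cG(s,M)$ consists of the even
measurable functions $g$ on $[-\pi,\pi]$ such that $\gl\le g\le\gu$ and
$$|g(\omega)-p(\omega)|\le M|\omega|^s\quad\text{for some }p\in\cP_s
\text{ and all }\omega .$$
No smoothness is assumed away from the origin. The coefficients of $p$
are bounded uniformly over the class, since $|p|\le\gu+M\pi^s$ on
$[-\pi,\pi]$.

Put $\omega_j=\pi j/n$. The vectors with entries $c_0(t)=n^{-1/2}$ and
$c_j(t)=(2/n)^{1/2}\cos\{\omega_j(t-\frac12)\}$, $1\le j<n$, form an
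orthonormal basis of $\mathbb R^n$. With $\theta_j=c_j^\tr m$, the trend
class is the Sobolev ellipsoid
$$\cM_n(\alpha,L_n)=\Bigl\{m\in\mathbb R^n:\
\frac1n\sum_{j=1}^{n-1}(\pi j)^{2\alpha}\theta_j^2\le L_n^2\Bigr\},
\qquad L_n=Ln^\gamma,\quad 0\le\gamma<\alpha .$$
The level of the trend is unrestricted. For $\alpha=1$ the sum is
comparable to $n\sum_t(m_{t+1}-m_t)^2$. The case $\gamma=0$ corresponds
to the usual sampling $m_t=m(t/n)$ of a function with $\alpha$
square-integrable derivatives.

Throughout, $h$ is even, of bounded variation, and infinitely
differentiable near zero, with $h(0)\ne0$. Examples are the covariance at
any fixed lag and the power in a band $|\omega|\le a$. Define
$\delta=\delta_n$ and $\rho$ by
\begin{equation}\label{eq:delta}
M\delta^{1+s+2\alpha}=L_n^2n^{-2\alpha},\qquad
\rho=\frac{2(\alpha-\gamma)(1+s)}{1+s+2\alpha}.
\end{equation}
Then $\delta^{1+s}\asymp n^{-\rho}$, and both $\delta$ and $1/(n\delta)$
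tend to zero like negative powers of $n$. Every $m\in\cM_n(\alpha,L_n)$
satisfies
\begin{equation}\label{eq:budget}
\frac1n\sum_{j=0}^{n-1}(\omega_j/\delta)^{2\alpha}\theta_j^2\le M\delta^{1+s}.
\end{equation}
Integrals in $\omega$ are over $[-\pi,\pi]$ and integrals in $x$ are over
$\mathbb R$. The letter $C$ denotes constants that do not depend on $n$,
$g$ or $m$.

\subsection{Cosine forms and the periodogram}

For an even function $k$ define the matrices
$$\Sigma_n(k)=\Bigl(\int k(\omega)\cos\{(t-u)\omega\}\,\dd\omega\Bigr)_{t,u\le n},
\qquad A_n(k)=\sum_{j=0}^{n-1}k(\omega_j)c_jc_j^\tr .$$
The noise has covariance matrix $\Sigma_n(g)$, with eigenvalues in
$[2\pi\gl,2\pi\gu]$. We write $\|\cdot\|$ for the Hilbert--Schmidt norm,
and $V(k)$ for $\sup|k|$ plus the total variation of $k$ on $[0,\pi]$.

\begin{lemma}\label{lem:cos}
For $n\ge2$, every even $k$ of bounded variation, and $0\le g\le\gu$,
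\begin{align}
\|2\pi A_n(k)-\Sigma_n(k)\|&\le CV(k)\sqrt{\log n},\label{eq:hs}\\
\Bigl|\frac1n\Tr\{A_n(k)\Sigma_n(g)\}-\int kg\,\dd\omega\Bigr|
&\le CV(k)\frac{\log n}{n}.\label{eq:mean}
\end{align}
\end{lemma}

\begin{proof}
Decompose $k$ into monotone parts on $[0,\pi]$, and write each part as an
integral of the indicators of its level sets. By linearity it suffices to
treat the indicator $k$ of $\{|\omega|\le a\}$ or of $\{|\omega|<a\}$.

Let $K_j(\omega)=(2\pi)^{-1}|\sum_tc_j(t)e^{it\omega}|^2$. Each $K_j$
integrates to one, and $\sum_jK_j=n/(2\pi)$. Summing two geometric series
gives $K_j(\omega)\le C\min\{n,\,n^{-1}(|\omega|-\omega_j)^{-2}\}$. Hence
$$\ell:=\sum_{j:\,k(\omega_j)=1}\int(1-k)K_j\,\dd\omega
+\sum_{j:\,k(\omega_j)=0}\int kK_j\,\dd\omega
\le C\sum_j\min\Bigl\{1,\frac1{n|\omega_j-a|}\Bigr\}\le C\log n .$$
The matrix $A=A_n(k)$ is a projection, and $T=\Sigma_n(k)/(2\pi)$
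satisfies $0\le T\le I$ and $c_j^\tr Tc_j=\int kK_j\,\dd\omega$. Therefore
$$\|A-T\|^2\le\Tr\{A(I-T)\}+\Tr\{(I-A)T\}=\ell,$$
which proves (\ref{eq:hs}). The difference in (\ref{eq:mean}) equals
$$\frac{2\pi}n\int g\Bigl\{(1-k)\sum_{j:\,k(\omega_j)=1}K_j
-k\sum_{j:\,k(\omega_j)=0}K_j\Bigr\}\,\dd\omega ,$$
and its modulus is at most $2\pi\gu\,\ell/n$.
\end{proof}

Let $Q_n(h)=(2\pi n)^{-1}\eps^\tr\Sigma_n(h)\eps$ be the integrated
periodogram of the unobserved noise. We need its familiar properties in a
form that is uniform over bounded spectra.

\begin{lemma}\label{lem:per}
Uniformly over $0\le g\le\gu$,
$$\E\,Q_n(h)=\mu(g)+O(n^{-1}\log n),\qquad \Var\,Q_n(h)\le v(g)/n+o(1/n).$$
\end{lemma}

\begin{proof}
With $F_n$ the Fej\'er kernel, $\E\,Q_n(h)=\int g\,(F_n*h)\,\dd\omega$, and
$$\int|F_n*h-h|\,\dd\omega\le CV(h)\int|\omega|F_n(\omega)\,\dd\omega
=O(n^{-1}\log n).$$
Next, $T(k)=\Sigma_n(k)/(2\pi)$ represents the operator $PkP$, where $P$
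projects $L^2[-\pi,\pi]$ onto the span of
$e^{i\omega},\ldots,e^{in\omega}$. The Fourier coefficients $h_l$ of $h$
are $O(1/|l|)$, so
$$\|T(gh)-T(g)T(h)\|^2\le\gu^2\|(I-P)hP\|^2
=\gu^2\sum_l\min(|l|,n)|h_l|^2=O(\log n).$$
Also $\|T(gh)\|^2\le(n/2\pi)\int g^2h^2\,\dd\omega$. The claim follows from
$$\Var\,Q_n(h)=8\pi^2n^{-2}\Tr[\{T(g)T(h)\}^2]\le8\pi^2n^{-2}\|T(g)T(h)\|^2 .
\qedhere$$
\end{proof}

\subsection{Trends that imitate dependence}

The Kullback--Leibler divergence between two centred Gaussian laws is
$\frac12\sum_i\{\lambda_i-\log(1+\lambda_i)\}$, where the $\lambda_i$ are
the eigenvalues of $\Sigma_2^{-1/2}(\Sigma_1-\Sigma_2)\Sigma_2^{-1/2}$.
If $\Sigma_2\ge2\pi\gl I$ and $\Sigma_1-\Sigma_2$ has operator norm at
most $\pi\gl$, it follows that
\begin{equation}\label{eq:kl}
{\rm KL}\{\N(0,\Sigma_1),\N(0,\Sigma_2)\}\le C\|\Sigma_1-\Sigma_2\|^2 .
\end{equation}

\begin{lemma}\label{lem:mimic}
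Let $\phi\ge0$ be even, of bounded variation and of compact support, with
$\int\phi(x)|x|^{2\alpha}\,\dd x<1$. Put
$f(\omega)=M\delta^s\phi(\omega/\delta)$. There is a probability
distribution $\Pi_n$ on $\cM_n(\alpha,L_n)$ with the following property.
If $m$ is drawn from $\Pi_n$ independently of the noise, then the total
variation distance between the law of $Y$ and $\N\{0,\Sigma_n(g+f)\}$
tends to zero, uniformly over $\gl\le g\le\gu$.
\end{lemma}

\begin{proof}
First take the $\theta_j$ independent $\N\{0,2\pi f(\omega_j)\}$. Then
$Y\sim\N\{0,\Sigma_n(g)+2\pi A_n(f)\}$. By (\ref{eq:hs}), this covariance
matrix is at distance $O(\delta^s\sqrt{\log n})=o(1)$ from
$\Sigma_n(g+f)$. By (\ref{eq:kl}) and Pinsker's inequality, the total
variation distance tends to zero.

Let $S=n^{-1}\sum_j(\pi j)^{2\alpha}\theta_j^2$. By (\ref{eq:delta}),
$$\frac{\E\,S}{L_n^2}=\frac{2\pi}{n\delta}\sum_{j\ge1}
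(\omega_j/\delta)^{2\alpha}\phi(\omega_j/\delta)\to\int\phi(x)|x|^{2\alpha}\,\dd x<1,$$
since this is a Riemann sum with mesh $\pi/(n\delta)$. The variable
$S/L_n^2$ is a sum of $O(n\delta)$ independent terms, each with variance
$O\{(n\delta)^{-2}\}$. Thus $P(S>L_n^2)\to0$. Let $\Pi_n$ be the law of
$m$ conditioned on $S\le L_n^2$. The conditioning changes the law of $Y$
by at most $P(S>L_n^2)$ in total variation.
\end{proof}

\subsection{An extremal problem}

Let $\mathcal K$ be the convex set of pairs $(\phi,p)$ such that $\phi$
is even, of bounded variation and of compact support, $p\in\cP_s$, and
$|\phi(x)-p(x)|\le2|x|^s$ for all real $x$. With $\phi^+$ and $\phi^-$
the positive and negative parts, define
\begin{equation}\label{eq:kappa}
\kappa=\kappa(\alpha,s)=\frac12\sup\Bigl\{\int\phi\,\dd x:\
(\phi,p)\in\mathcal K,\ \int\phi^\pm|x|^{2\alpha}\,\dd x\le1\Bigr\}.
\end{equation}
Here $\phi$ is a rescaled difference between two spectra in $\cG(s,M)$.
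The two integral constraints say that trends can make up for that
difference.

Call $(r,\lambda_+,\lambda_-)$ a \emph{filter} if $\lambda_\pm\ge0$, the
function $r$ is even, of bounded variation and of compact support, and
\begin{equation}\label{eq:filter}
\int rq\,\dd x=0\ \text{ for all }q\in\cP_s,\qquad
-\lambda_-|x|^{2\alpha}\le1-r(x)\le\lambda_+|x|^{2\alpha}\ \text{ for all }x .
\end{equation}
Its \emph{cost} is $\int|r||x|^s\,\dd x+\frac12(\lambda_++\lambda_-)$.

\begin{lemma}\label{lem:dual}
We have $0<\kappa<\infty$. Every filter has cost at least $\kappa$, and
some filter has cost equal to $\kappa$.
\end{lemma}

\begin{proof}
The pair $\phi=c\,1_{[-1,1]}$, $p=c$ is feasible for small $c>0$, so
$\kappa>0$. For any feasible pair and any filter,
$$\int\phi\,\dd x=\int(1-r)\phi\,\dd x+\int r(\phi-p)\,\dd x
\le\lambda_++\lambda_-+2\int|r||x|^s\,\dd x .$$
This proves the lower bound on the cost.

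Now fix $\lambda_+>0$ and $\lambda_-\ge0$. Put
$x_0=\lambda_+^{-1/(2\alpha)}$ and
$$F(x,y)=y-|x|^{2\alpha}(\lambda_+y^++\lambda_-y^-).$$
Over the interval $|y-p(x)|\le2|x|^s$, the function $F(x,\cdot)$ is
maximised at the point $\phi_p(x)$ given as follows. For $|x|\le x_0$ it
is $p(x)+2|x|^s$. For $|x|>x_0$ it is the point of the interval nearest
to zero. Since $\deg p<s$, the function $\phi_p$ has compact support,
locally uniformly in $p$. The functions $p(x)\pm2|x|^s$ have finitely
many zeros and turning points, so $\phi_p$ has bounded variation. Thus
$(\phi_p,p)\in\mathcal K$.

Let $\Psi(p)=\int F\{x,\phi_p(x)\}\,\dd x$, a continuous function on
$\cP_s$. Its integrand is at most $|p|+2|x|^s$ for $|x|\le x_0$. It is
nonpositive for $|x|>x_0$, and at most $-|p|+2|x|^s$ where
$\lambda_+|x|^{2\alpha}\ge2$. By scaling and the equivalence of norms on
$\cP_s$,
$$\int_{X\le|x|\le2X}|p|\,\dd x\ge c_sX\max_{|x|\le2X}|p(x)|$$
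for a constant $c_s>0$. Taking $X$ large gives
$\Psi(p)\le C-\max_{|x|\le2X}|p(x)|$. Hence $\Psi$ attains a finite
maximum. Since $2\kappa\le\lambda_++\lambda_-+\max\Psi$, we get
$\kappa<\infty$.

Problem (\ref{eq:kappa}) maximises a linear function over a convex set
under two convex constraints. Its value is finite, and $(0,0)$ satisfies
both constraints strictly. By the Lagrange multiplier theorem for such
problems (Luenberger, 1969, Section 8.3), there are $\lambda_\pm\ge0$ with
$$2\kappa=\lambda_++\lambda_-+\sup_{(\phi,p)\in\mathcal K}\int F\{x,\phi(x)\}\,\dd x .$$
We must have $\lambda_+>0$, since otherwise the pairs
$\phi=2|x|^s1_{[-X,X]}$, $p=0$ make the supremum infinite. So the
supremum equals $\Psi(p)$ for a maximiser $p$ of $\Psi$. For this $p$ put
\begin{equation}\label{eq:r}
r(x)=\begin{cases}1-\lambda_+|x|^{2\alpha}&\text{if }\phi_p(x)>0,\\
(1-\lambda_+|x|^{2\alpha})^+&\text{if }\phi_p(x)=0,\\
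1+\lambda_-|x|^{2\alpha}&\text{if }\phi_p(x)<0.\end{cases}
\end{equation}
This function is even, has bounded variation and compact support, and
obeys the inequalities in (\ref{eq:filter}). For all but finitely many
$x$, the derivative of $F\{x,\phi_p(x)\}$ with respect to the value
$p(x)$ is $r(x)$. By dominated convergence, the derivative of $\Psi$ at
$p$ in the direction $q\in\cP_s$ is $\int rq\,\dd x$. It vanishes at the
maximiser, so $(r,\lambda_+,\lambda_-)$ is a filter. In each case of
(\ref{eq:r}),
$$F(x,\phi_p)=r\phi_p=rp+2|r||x|^s .$$
Hence $\Psi(p)=2\int|r||x|^s\,\dd x$, and the cost is $\kappa$.
\end{proof}

\section{Nonparametric trend and nonparametric dependence}

\subsection{How should the trend be removed?}

Take a filter $(r,\lambda_+,\lambda_-)$ of cost $\kappa$. Fix also an
even function $\tilde r$ of bounded variation which equals one on
$[-1,1]$, vanishes outside $[-2,2]$, and is orthogonal to all even
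polynomials of degree at most $s$. A suitable polynomial on $1<|x|\le2$
provides such a function. Define
\begin{equation}\label{eq:kn}
k_n(\omega)=h(0)\{1-r(\omega/\delta)\}+\{h(\omega)-h(0)\}\{1-\tilde r(\omega/\delta)\}.
\end{equation}
Then $k_n(0)=0$, the quantity $V(k_n)$ is bounded, and $k_n=h$ outside an
interval $|\omega|\le C\delta$. Our estimator is
\begin{equation}\label{eq:est}
\hatt\mu=\frac1n\sum_{j=1}^{n-1}k_n(\omega_j)(c_j^\tr Y)^2
-\tfrac12h(0)(\lambda_+-\lambda_-)M\delta^{1+s}.
\end{equation}
The filter suppresses the lowest frequencies, where the trend lives. It
recovers the noise power lost there by reweighting neighbouring
frequencies. The last term centres the range of the remaining trend bias.

\subsection{The exact risk}

Put
\begin{equation}\label{eq:Bn}
B_n=\kappa|h(0)|M\delta^{1+s}
=\kappa|h(0)|\,M^{\frac{2\alpha}{1+s+2\alpha}}
\Bigl(\frac{L_n^2}{n^{2\alpha}}\Bigr)^{\frac{1+s}{1+s+2\alpha}} .
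\end{equation}
Call $g_0\in\cG(s,M)$ an \emph{interior point} if it has bounded
variation, $\gl<\inf g_0\le\sup g_0<\gu$, and $g_0=p_0+R_0$ with
$p_0\in\cP_s$, $\sup_{\omega\ne0}|R_0(\omega)|/|\omega|^s<M$ and
$R_0(\omega)=o(|\omega|^s)$ at zero. Every constant in $(\gl,\gu)$ is an
interior point.

\begin{theorem}\label{thm:main}
Let $\alpha,s,L,M>0$ and $0\le\gamma<\alpha$.

{\rm(a)} Uniformly over $g\in\cG(s,M)$ and $m\in\cM_n(\alpha,L_n)$,
\begin{equation}\label{eq:rep}
\hatt\mu-\mu(g)=\{Q_n(h)-\E\,Q_n(h)\}+b_n+Z_n .
\end{equation}
Here $b_n$ is nonrandom with $|b_n|\le\{1+o(1)\}B_n+O(n^{-1}\log n)$, and
$Z_n$ is a centred polynomial of degree at most two in $\eps$ with
$\Var\,Z_n=O(\delta/n)$. Consequently, uniformly over these classes,
$$\E\{\hatt\mu-\mu(g)\}^2\le\{1+o(1)\}\{B_n^2+v(g)/n\}.$$

{\rm(b)} For every interior point $g_0$ and every $\zeta>0$,
$$\lim_{n\to\infty}\ \inf_{\tilde\mu}\
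\sup_{\substack{g\in\cG(s,M),\ \sup|g-g_0|\le\zeta\\ m\in\cM_n(\alpha,L_n)}}
\frac{\E\{\tilde\mu-\mu(g)\}^2}{B_n^2+v(g)/n}=1,$$
where the infimum is over all estimators based on $Y_1,\ldots,Y_n$.
\end{theorem}

\begin{proof}
(a) With $A=A_n(k_n)$, the sum in (\ref{eq:est}) equals
$$n^{-1}m^\tr Am+2n^{-1}m^\tr A\eps+n^{-1}\eps^\tr A\eps .$$
We treat the three terms in turn.

Since $|h(\omega)-h(0)|\le C\omega^2$, the second term of (\ref{eq:kn})
is bounded in modulus by
$$C\omega^21\{|\omega|>\delta\}\le C\max(\delta^2,\delta^{2\alpha})|\omega/\delta|^{2\alpha}.$$
By (\ref{eq:budget}), it contributes $o(\delta^{1+s})$ to
$n^{-1}m^\tr Am$. By (\ref{eq:budget}) and (\ref{eq:filter}), the first
term of (\ref{eq:kn}) contributes $h(0)M\delta^{1+s}$ times a number in
$[-\lambda_-,\lambda_+]$. After the centring in (\ref{eq:est}), the trend
term therefore has modulus at most
\begin{equation}\label{eq:b1}
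\tfrac12(\lambda_++\lambda_-)|h(0)|M\delta^{1+s}+o(\delta^{1+s}).
\end{equation}

The cross term is centred. We have
$|k_n(\omega)|\le C\min(1,|\omega/\delta|^{2\alpha})$, so its variance is
at most
$$Cn^{-2}\sum_jk_n(\omega_j)^2\theta_j^2\le C\delta^{1+s}/n .$$

By (\ref{eq:mean}), the noise term has mean
$\int k_ng\,\dd\omega+O(n^{-1}\log n)$. Moreover,
$$\mu(g)-\int k_ng\,\dd\omega
=h(0)\int r(\omega/\delta)g\,\dd\omega+\int\tilde r(\omega/\delta)\{h-h(0)\}g\,\dd\omega .$$
For large $n$ both rescaled functions are supported within $[-\pi,\pi]$.
As $r$ annihilates $\cP_s$, the first term on the right has modulus at most
\begin{equation}\label{eq:b2}
|h(0)|M\delta^{1+s}\int|r||x|^s\,\dd x .
\end{equation}
Near zero, $\{h-h(0)\}g$ is an even polynomial of degree at most $s$ plus
a remainder that is $o(|\omega|^s)$ uniformly over $\cG(s,M)$. The second
term is therefore $o(\delta^{1+s})$. The sum of (\ref{eq:b1}) and
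(\ref{eq:b2}) is $\{1+o(1)\}B_n$, because the filter has cost $\kappa$.
This gives the bound on the bias $b_n$.

Finally, $k_n-h$ is bounded and vanishes at all but $O(n\delta)$ of the
$\omega_j$. By (\ref{eq:hs}),
$\|A-\Sigma_n(h)/(2\pi)\|^2\le C(n\delta+\log n)$. Hence
$n^{-1}\eps^\tr A\eps-Q_n(h)$ has variance $O(\delta/n)$. Let $Z_n$ be
this difference, centred, plus the cross term. This proves
(\ref{eq:rep}). The risk bound follows from Lemma \ref{lem:per}, since
$v(g)$ is bounded away from zero and infinity on $\cG(s,M)$.

(b) By (a), only the lower bound is needed. Fix a small $\eta>0$, a large
$c$, and a pair $(\phi,p)$ feasible in (\ref{eq:kappa}). Put
$$f(\omega)=(1-\eta)M\delta^s\phi(\omega/\delta),\qquad
u(\omega)=h(\omega)g_0(\omega)^21\{|\omega|>\eta\},$$
and for $|t|\le c$ put
$$g_t=g_0+tu/\sqrt n,\qquad g_{t,\pm}=g_t\mp f/2 .$$

We first check that $g_{t,\pm}\in\cG(s,M)$ for large $n$. These functions
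converge uniformly to $g_0$, so they lie between $\gl$ and $\gu$. Let
$p_n(\omega)=(1-\eta)M\delta^sp(\omega/\delta)$. Relative to the
polynomial $p_0\mp p_n/2$, the remainder of $g_{t,\pm}$ is
$$R_0+tu/\sqrt n\mp(f-p_n)/2 .$$
On a small fixed neighbourhood of zero we have $u=0$,
$|R_0|\le\eta M|\omega|^s$ and $|f-p_n|/2\le(1-\eta)M|\omega|^s$. Outside
this neighbourhood the last two terms tend to zero uniformly, because
$\deg p<s$. The strict inequality assumed for $R_0$ then gives the
required bound.

Now draw $t$ from the density $w(t)=c^{-1}\cos^2\{\pi t/(2c)\}$ on
$[-c,c]$, and draw a fair sign. Take $g_{t,\pm}$ as noise spectrum. Draw
the trend from the distribution which Lemma \ref{lem:mimic} provides for
$(1-\eta)\phi^\pm$. The key identity is
$$g_{t,+}+f^+=g_{t,-}+f^-=g_t+|f|/2=:\tilde g_t .$$
Given $t$ and either sign, the law of $Y$ is thus within $o(1)$ of the
same law $P_t=\N\{0,\Sigma_n(\tilde g_t)\}$ in total variation, uniformly
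in $t$. The focus parameter, on the other hand, is $\mu(g_t)\mp d_n$, where
$$d_n=\frac12\int hf\,\dd\omega
=(1-\eta)h(0)M\delta^{1+s}\Bigl\{\frac12\int\phi\,\dd x+o(1)\Bigr\}.$$

All these focus values lie in an interval of length
$O(n^{-1/2}+\delta^{1+s})$. Projecting $\tilde\mu$ onto that interval
does not increase its risk, and makes the loss $O(n^{-1}+B_n^2)$. We may
then replace the law of $Y$ by $P_t$ at a cost $o(n^{-1}+B_n^2)$.
Averaging over the sign cancels the term linear in $d_n$. So the Bayes
risk is at least
\begin{equation}\label{eq:bayes}
d_n^2+\int_{-c}^c\E_{P_t}\{\tilde\mu-\mu(g_t)\}^2w(t)\,\dd t-o(n^{-1}+B_n^2).
\end{equation}

It remains to bound the integral. The Fisher information for $t$ in $P_t$ is
$$J_n(t)=\frac1{2n}\Tr[\{\Sigma_n(\tilde g_t)^{-1}\Sigma_n(u)\}^2]
\le\frac1{2n}\|\Sigma_n(\tilde g_t)^{-1}\Sigma_n(u)\|^2 .$$
Writing $W=A_n(u/g_0)$, we have
$$\Sigma_n(u)-\Sigma_n(\tilde g_t)W=\{\Sigma_n(u)-2\pi A_n(u)\}
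+\{2\pi A_n(g_0)-\Sigma_n(g_0)\}W+\Sigma_n(g_0-\tilde g_t)W .$$
Each term on the right has norm $o(\sqrt n)$, the first two by
(\ref{eq:hs}) and the third because $\tilde g_t\to g_0$ uniformly. Put
$H_\eta=\int_{|\omega|>\eta}h^2g_0^2\,\dd\omega$. Then, uniformly in $t$,
$$J_n(t)\le\frac{\|W\|^2}{2n}+o(1)=\frac{H_\eta}{4\pi}+o(1).$$
The derivative of $\mu(g_t)$ is $H_\eta/\sqrt n$, and $w$ has Fisher
information $\pi^2/c^2$. The van Trees inequality (Gill and Levit, 1995)
bounds the Bayes risk below by the squared mean derivative, divided by
the sum of the mean information and the information of the prior. The
integral in (\ref{eq:bayes}) is therefore at least
$$\frac1n\,\frac{H_\eta^2}{H_\eta/(4\pi)+\pi^2/c^2+o(1)} .$$
Choose $\eta$ small, $c$ large, and $\frac12\int\phi\,\dd x$ close to
$\kappa$. For large $n$, (\ref{eq:bayes}) then exceeds any prescribed
fraction less than one of $B_n^2+v(g_0)/n$. Since
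$v(g_{t,\pm})\to v(g_0)$ uniformly in $t$, the proof is complete.
\end{proof}

\begin{remark}\rm
There are three regimes. If $\rho>1/2$, then (\ref{eq:rep}) and Lemma
\ref{lem:per} give $\hatt\mu-Q_n(h)=o(n^{-1/2})$ in mean square. Any
finite collection of estimators (\ref{eq:est}) then has the same joint
limit as the integrated periodograms of the unobserved noise, on which
the FIC of HHJ is built. Only orders of magnitude matter in this regime,
so any fixed values of $L$ and $M$ may be used in (\ref{eq:delta}). If
$\rho=1/2$, root-$n$ estimation is possible, but the risk
(\ref{eq:old}) is not attainable. If $\rho<1/2$, the minimax risk is
asymptotic to $B_n^2$ and root-$n$ estimation is impossible.
\end{remark}

\section{Selecting among models for trend and dependence}

The estimator (\ref{eq:est}) depends on $\alpha$ and $s$. In the spirit
of the FIC one would like to list several models and let the data choose.
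The next theorem says exactly what such a choice can achieve. We take
$\gamma=0$ and write
$$\rho(\alpha,s)=\{1/(2\alpha)+1/(1+s)\}^{-1}.$$

\begin{theorem}\label{thm:select}
{\rm(a)} Fix $\alpha,s,L,M>0$ and a constant $g_0\in(\gl,\gu)$. There is
$c_0>0$ such that, for all large $n$, every estimator of $\mu(g)$ has
mean squared error at least $c_0n^{-2\rho(\alpha,s)}$ at some point of
one of the two models
$$\{m=0,\ g\in\cG(s,M)\}\qquad\text{and}\qquad\{m\in\cM_n(\alpha,L),\ g=g_0\}.$$

{\rm(b)} Let $\cC_i=\cG(s_i,M_i)\times\cM_n(\alpha_i,L_i)$ and
$e_i\in(0,\frac12]$, for $i=1,\ldots,k$. There is an estimator whose mean
squared error is $O(n^{-2e_i})$ uniformly over $\cC_i$, for every $i$, if
and only if
\begin{equation}\label{eq:cond}
\min(e_i,e_j)\le\rho(\alpha_i,s_j)\qquad\text{for all }i\text{ and }j .
\end{equation}
\end{theorem}

\begin{proof}
(a) Apply Lemma \ref{lem:mimic} with $\phi=c\,1_{[-1,1]}$, where
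$c\in(0,1]$ is small. Then $g_0+f\in\cG(s,M)$ for large $n$. The law of
$Y$ for $m=0$ and spectrum $g_0+f$ is within $o(1)$ in total variation of
its law for $m\sim\Pi_n$ and spectrum $g_0$. The two focus values differ by
$$\Delta_n=\int hf\,\dd\omega\sim2c\,h(0)M\delta^{1+s}.$$
Project the estimator onto the interval between these values. The sum of
its two mean squared errors is then at least $\{\frac12-o(1)\}\Delta_n^2$,
and $\Delta_n^2\asymp n^{-2\rho(\alpha,s)}$.

(b) For necessity, use (a) with $(\alpha_i,L_i)$ and $(s_j,M_j)$. The
first model in (a) is contained in $\cC_j$ and the second in $\cC_i$.
This gives (\ref{eq:cond}).

For sufficiency, order the classes so that $e_1\ge\cdots\ge e_k$. Put
$\alpha_j^*=\min_{i\le j}\alpha_i$ and $s_j^*=\min_{i\le j}s_i$. These
minima are attained at indices not exceeding $j$, so (\ref{eq:cond}) gives
$$\rho(\alpha_j^*,s_j^*)\ge e_j .$$
Lowering $\alpha$ enlarges the trend class. Lowering $s$ enlarges the
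spectral class once $M$ is increased, because the coefficients of $p$ are
bounded. Hence $\cC_1\cup\cdots\cup\cC_j$ lies in one class with
smoothness $(\alpha_j^*,s_j^*)$. Let $\hatt\mu_j$ be the estimator
(\ref{eq:est}) for that class. By (\ref{eq:rep}) there are constants $K$
and $\eta>0$ such that, uniformly over $\cC_i$ and for all $j\ge i$,
$$\hatt\mu_j-\mu(g)=\{Q_n(h)-\E\,Q_n(h)\}+b_{n,j}+Z_{n,j},\qquad
|b_{n,j}|\le Kn^{-e_j},\quad\Var\,Z_{n,j}\le Kn^{-1-\eta}.$$
Define
$$\hat\imath=\min\{i:\ |\hatt\mu_i-\hatt\mu_j|\le(2K+1)n^{-e_j}\text{ for all }j>i\},$$
and use the estimator $\hatt\mu_{\hat\imath}$.

Suppose that the truth is in $\cC_i$. On the event $\hat\imath\le i$ we
have $|\hatt\mu_{\hat\imath}-\hatt\mu_i|\le(2K+1)n^{-e_i}$, so this event
contributes $O(n^{-2e_i})$ to the risk. The term $Q_n(h)$ cancels in
$\hatt\mu_i-\hatt\mu_j$. Hence $\hat\imath>i$ forces
$$|Z_{n,i}|+|Z_{n,j}|>n^{-e_j}\ge n^{-1/2}\quad\text{for some }j>i .$$
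For a polynomial of degree at most two in Gaussian variables, the $L^q$
norm is at most $q-1$ times the $L^2$ norm when $q\ge2$ (Janson, 1997,
Theorem 5.10). Markov's inequality therefore gives
$P(\hat\imath>i)=O(n^{-N})$ for every $N$. By the same moment inequality,
the errors $\hatt\mu_j-\mu(g)$ with $j>i$ have bounded fourth moments. By
the Cauchy--Schwarz inequality, the event $\hat\imath>i$ contributes
$o(1/n)$.
\end{proof}

For nested classes, (\ref{eq:cond}) holds with the individual minimax
exponents, so selection costs nothing in rate. For classes that are not
nested the cost can be a power of $n$. Each of $(\alpha,s)=(1/2,1/2)$ and
$(\alpha,s)=(3/10,3)$ permits efficient root-$n$ estimation. Yet
$\rho(3/10,1/2)=3/7$, so every estimator has root mean squared error of
order at least $n^{-3/7}$ on one of the two.

Part (a) bears directly on the two programmes suggested by HHJ. Its first
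model has the simplest parametric trend, and its second has the simplest
parametric dependence. In each of them separately, root-$n$ estimation is
possible when $\alpha>1/4$. For the second this follows by applying
Theorem \ref{thm:main} with $s$ large. The estimator in (a) is arbitrary,
so the bound covers every selection criterion and every model average.
When $\rho(\alpha,s)<1/2$, none of them is root-$n$ consistent uniformly
over both models.

\section{The long-run variance}

Inference about the trend itself usually requires the long-run variance
$2\pi g(0)$. This focus is not of the form $\mu(g)$, but the same lemmas
give its minimax rate.

\begin{proposition}
With $\delta$ as in (\ref{eq:delta}),
$$\inf_{\tilde g}\ \sup_{g\in\cG(s,M),\ m\in\cM_n(\alpha,L_n)}
\E\{\tilde g-g(0)\}^2\ \asymp\ n^{-2s/(2s+1)}+\delta^{2s}.$$
For $\gamma=0$, the rate without a trend is thus retained if and only if
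$(4\alpha-1)s\ge1$.
\end{proposition}

\begin{proof}
Let $d=\max(\delta,n^{-1/(2s+1)})$. Choose an even function $K$ of
bounded variation, supported on $1\le|x|\le2$, with
$\int Kq\,\dd x=q(0)$ for all $q\in\cP_s$. Put
$k(\omega)=d^{-1}K(\omega/d)$ and $\tilde g=n^{-1}Y^\tr A_n(k)Y$. Split
this into three terms as in the proof of Theorem \ref{thm:main}.

By (\ref{eq:budget}), the trend term is at most
$Cd^{-1}(\delta/d)^{2\alpha}\delta^{1+s}\le Cd^s$ in modulus. The cross
term has variance $O\{d^s/(nd)\}$. The noise term has variance
$O\{1/(nd)\}$, and by (\ref{eq:mean}) its bias is
$O\{d^s+(nd)^{-1}\log n\}$. Since $1/(nd)\le d^{2s}$ and $nd$ grows like
a power of $n$, the mean squared error is $O(d^{2s})$.

For the lower bound, the two hypotheses in the proof of Theorem
\ref{thm:select}(a) are available for every $\gamma<\alpha$. Their values
of $g(0)$ differ by $cM\delta^s$, which gives the term $\delta^{2s}$. For
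the other term take $m=0$, a constant $g_0$, and the alternative $g_0+f$
with $f=cMd_0^s1_{[-d_0,d_0]}$ and $d_0=n^{-1/(2s+1)}$. By
(\ref{eq:kl}), the divergence is at most $Cn\int f^2\,\dd\omega\le Cc^2$.
For small $c$ the total variation distance is below $1/2$, and the
two-point argument gives a risk of order $d_0^{2s}$.
\end{proof}

\section{Performance}

\subsection{The optimal filter}

For $s\le2$ everything is explicit. The space $\cP_s$ consists of the
constants. The function $r$ in (\ref{eq:r}) is positive near zero and has
integral zero, so it is negative somewhere. This forces $p>2x_0^s$. Then
$\phi_p\ge0$, and with $X=(p/2)^{1/s}$ the condition $\int r\,\dd x=0$ gives
\begin{equation}\label{eq:explicit}
1-r(x)=\begin{cases}(1+2\alpha)|x/X|^{2\alpha}&\text{for }|x|<X,\\
1&\text{for }|x|\ge X.\end{cases}
\end{equation}
For every $X>0$, (\ref{eq:explicit}) defines a filter with
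$\lambda_+=(1+2\alpha)X^{-2\alpha}$ and $\lambda_-=0$. By Lemma
\ref{lem:dual},
$$\kappa=\min_{X>0}\Bigl\{aX^{1+s}+\tfrac12(1+2\alpha)X^{-2\alpha}\Bigr\},$$
where
$$a=\int_{-1}^1\bigl|1-(1+2\alpha)|x|^{2\alpha}\bigr|\,|x|^s\,\dd x
=\frac{4\alpha\{s+2(1+2\alpha)^{-(1+s)/(2\alpha)}\}}{(1+s)(1+s+2\alpha)}.$$
For example, $\kappa(1/2,1)=3/2$. Below the cut-off frequency, the
optimal filter acts like fractional differencing of order $\alpha$. Its
gain is scaled to pass the same total power as the identity, and so rises
to $1+2\alpha$ at the cut-off.

\subsection{Comparison with residuals}

A gain above one is essential. Suppose that the trend is estimated by a
cosine series with nonrandom weights in $[0,1]$, with the level fully
fitted, and that the noise variance is estimated by the mean squared
residual. This estimator is $n^{-1}\sum_jk_j(c_j^\tr Y)^2$, with
$0\le k_j\le1$ and $k_0=0$. Put $e=n^{-1}\sum_j(1-k_j)\ge1/n$.

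For white noise and no trend, the bias is of order $e$. If $e$ is small,
some index $1\le j\le2ne+2$ has $k_j\ge1/2$. A trend concentrated on that
index raises the mean by at least a constant times
$L_n^2(ne)^{-2\alpha}$. Whatever the weights, the worst-case bias is thus
of order at least
$$n^{-2(\alpha-\gamma)/(1+2\alpha)} .$$
This is the rate in (\ref{eq:delta}) for $s=0$. Such residuals gain
nothing from smoothness of the spectrum.

For $\gamma=0$, they require $\alpha>1/2$ to make the bias $o(n^{-1/2})$.
The estimator (\ref{eq:est}) requires only $\alpha>1/3$ when $s=1$, and
$\alpha>3/10$ when $s=2$. The difference also matters for smooth but
large trends. For $\alpha=1$ and $s=2$, residuals require $\gamma<1/4$,
while (\ref{eq:est}) is efficient for all $\gamma<7/12$. By Theorem
\ref{thm:main}, these conditions for (\ref{eq:est}) cannot be relaxed for
any estimator.

\section{Concluding remarks}

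\subsection{Consequences for the FIC}

When $\rho\le1/2$, the bias of the nonparametric candidate cannot be
treated as zero, and the data cannot remove the term $B_n^2$. The pairs
of hypotheses in the proof of Theorem \ref{thm:main} produce
asymptotically the same data but different focus values. The bounds $L$
and $M$ in $B_n$ therefore express a judgement about what is to count as
trend. We have not studied plug-in estimation of the variances in the FIC
formulae for detrended data.

\subsection{Bands away from the origin}

If $h$ vanishes near zero, no filter is needed. The proof of Theorem
\ref{thm:main}(a) then gives a trend bias $O(L_n^2n^{-2\alpha})$. For
$\gamma=0$, the condition $\alpha>1/4$ suffices for the risk
(\ref{eq:old}), whatever the value of $s$. The price of detrending thus
depends on the focus.

\subsection{Other classes}

The exact constant uses the ellipsoidal shape of the trend class and the
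pointwise form of the condition on $g$. For trends with sparse features,
estimators that are not quadratic may do better than (\ref{eq:est}).
Seasonal trends, long memory and non-Gaussian noise are not covered by
our proofs and are left open.

\end{document}
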